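# Comparing Two Dense Regressions When Only the Inverse Regressions Are Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse-regression tests for the equality of two high-dimensional regression vectors rest on two sparsity assumptions. One concerns the regression vectors. The other concerns the regression of each covariate on the response and the remaining covariates. We determine what can be done under the second alone. For Gaussian data with $p\ge n^{1+c}$ covariates, $s$-sparse inverse regressions and coefficients bounded by $B$, the minimax separation in the maximum norm is $(\log p/n)^{1/2}+Br$, where

$$r=1\wedge\min_{k\ge1}\max\Big\{\frac{p^{k/2}}{n^{(k+1)/2}},\ \Big(\frac{s^2\log p}{n}\Big)^{k/2}\Big\}.$$

The exponent of $r$ has infinitely many phases, and $r$ is also the minimax rate for the error variance and for a single coefficient. Testing whether a coefficient vanishes carries no such cost. The bounds match up to constants under capped-$\ell_1$ sparsity and up to logarithms under exact sparsity. The lower bound combines information percolation with a construction in which a sparse precision matrix imitates a dense one.

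**Key words and phrases:** Dense regression, information percolation, inverse regression, minimax rate, multiple testing, two-sample tests.

## 1. Introduction

Many complex traits are influenced by a very large number of genetic markers, most of which have small effects. The dependence among the markers is often much simpler, since each is directly related to only a few others. In a study of gene–environment interaction it is therefore natural to place the sparsity assumption on this dependence, and to leave the effects unrestricted.

With a binary environment, the data follow two models

$$Y_d=X_d^\top\beta_d+\epsilon_d,\qquad \operatorname{Var}(\epsilon_d)=\sigma_d^2,\qquad d=1,2,$$

with $p$ covariates and sample sizes of order $n$. The hypotheses of interest are

$$H_0:\beta_1=\beta_2\qquad\text{and}\qquad H_{0,i}:\beta_{i,1}=\beta_{i,2},\quad 1\le i\le p.$$

Building on Liu and Luo (2014), Xia, Cai and Cai (2018) tested them using the *inverse regressions* of each covariate on the response and the other covariates. Their global test detects a maximal difference of order $\lambda=(\log p/n)^{1/2}$. It needs $\ell_1$-consistent estimators of $\beta_d$ and of all the inverse regressions, and so in effect both must be sparse.

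We ask whether sparsity of the inverse regressions is enough. In graphical terms, the response may be a hub joined to every covariate, while each covariate has at most $s$ other neighbours. Put

$$a=s\lambda,\qquad v_k=n^{-1/2}(p/n)^{k/2},\qquad r=r(a)=1\wedge\min_{k\ge1}\max(v_k,a^k).\tag{1.1}$$

We show that one-sample hypotheses $\beta_i=0$ can still be tested at separation $\lambda$. For two samples with $|\beta_d|_\infty\le B$, the minimax separation becomes $\lambda+Br$. When $p\ge n^2$, a small fixed difference in one known coordinate can be undetectable, even if the covariates are independent given the response.

Earlier work on dense coefficients uses other assumptions. Zhu and Bradic (2016) require consistent estimation of a matrix formed from the two design covariances, and Gao and Wang (2022) require $p<n_1+n_2$. Bradic, Fan and Zhu (2022) obtain the rate $n^{-1/2}+s\log p/n$ for $\beta_i$ when the regression of $X_i$ on the other covariates, *without the response*, is sparse. Ren et al. (2015) obtain that rate for entries of a precision matrix with no hub. Our results show that it fails once the response enters the sparse regressions as a hub. A sparse conditional precision matrix was used for dimension reduction by Cook, Forzani and Rothman (2012).

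The closest technical work concerns the error variance. For known design covariance its rate is $v_1=\sqrt p/n$ (Dicker (2014); Verzelen and Gassiat (2018)). For unknown, unstructured covariance, Kong and Valiant (2018) introduced polynomial estimators with stochastic errors $v_k$ and proved lower bounds for a fixed target accuracy. In that setting the error does not tend to zero when $p\ge n^{1+c}$. Lu (2026) studies linear functionals without sparsity when $p$ is proportional to $n$. In our setting, these first-order arguments give the lower bound $v_1$ and, by plugging in a sparse precision estimate, the upper bound $v_1+a$. We improve both by polynomial factors, to a common rate.

Our estimator is assembled from known parts. The main contribution is the lower bound, which meets two difficulties.

(a) Both mixtures to be compared are far from pure noise, so the usual second-moment calculation does not apply. We encode the hypothesis as the sign of a hidden cycle through the response. We then use the percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), on a graph whose vertices are observations and covariates.

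(b) The cycle makes the precision matrix dense. We add sparse noise and replace each entry by a sparse variable with the same first $O(\log p)$ moments. Moment matching is standard for nonsmooth functionals (Cai and Low (2011)). The related fact that sparse contamination can hide a small shift appears in work on empirical nulls (Cai and Jin (2010)).

Section 2 constructs the statistics. Section 3 treats the global test and its optimality, and Section 4 treats multiple testing. Proofs are in Section 5.

## 2. Methodology

### 2.1. Notation and definitions

We write $|\cdot|_q$ for vector norms, $\|\cdot\|$ for the spectral norm, $e_i$ for the coordinate vectors and TV for total variation distance. The index $d$ is dropped when one sample is considered.

Observations are independent centered Gaussian vectors. Unknown means can be removed by an orthogonal transformation at the cost of one observation. The precision matrix of $(Y,X)$ is

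$$\Theta=\begin{pmatrix}\sigma^{-2}&-b^\top\\-b&K\end{pmatrix},\qquad b=\beta/\sigma^2 .$$

Equivalently, $X=\mu Y+E$ with $E\sim N(0,K^{-1})$ independent of $Y$, where

$$b=K\mu,\qquad \sigma^{-2}=1/\operatorname{Var}(Y)+\mu^\top K\mu.\tag{2.1}$$

The $i$th inverse regression is

$$X_i=(Y,X_{-i}^\top)\gamma_i+\eta_i,\qquad \gamma_i=(b_i,-K_{i,-i})^\top/K_{ii},\qquad \operatorname{Var}(\eta_i)=1/K_{ii}.\tag{2.2}$$

Fix $C_0>1$ and $c_0>0$. The first two conditions apply to each group.

**(C1)** The eigenvalues of $\Theta$ lie in $[1/C_0,C_0]$.

**(C2)** $\max_i\sum_{j\ne i}\min\{1,|K_{ij}|/(\lambda K_{ii})\}\le s$.

**(C3)** $n\le n_d\le C_0n$, $p\ge n^{1+c_0}$, $\log p=o(n)$ and $1\le s\le1/\lambda$.

Condition (C2) is capped-$\ell_1$ sparsity, as used by Ren et al. (2015). It is implied by exact sparsity:

**(C2′)** Each row of $K$ has at most $s$ nonzero off-diagonal entries.

Constants $c,C$ may change from line to line. They depend only on $C_0$, $c_0$ and the stated error probabilities. All results are for sufficiently large $n$.

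Let $k^*$ be the smallest $k\ge1$ with $v_k\ge a^k$. Under (C3), $k^*\le\lceil1/c_0\rceil$. Since $v_k$ increases and $a^k$ does not,

$$r(a)=\min(v_{k^*},a^{k^*-1}).\tag{2.3}$$

### 2.2. Test statistics

Let $k\le k^*$ minimize $\max(v_k,a^k)$. Split each sample into $k+2$ parts of equal size $n'$, discarding any remainder. Let $A_0$ be a sufficiently large constant.

*Step 1: inverse regressions.* In the first part, let $x_i$ be the column of observations on $X_i$, and let $Z_i$ be the data matrix of $(Y,X_{-i})$. Let $\hat\gamma_i$ minimize

$$|x_i-Z_i\gamma|_2^2/(2n')+A_0\lambda|\gamma|_1.$$

Put $\hat\eta_i=x_i-Z_i\hat\gamma_i$ and $\tilde K_{ii}=n'/|\hat\eta_i|_2^2$, and fill in row $i$ of $\tilde K$ from (2.2). Following Yuan (2010), let $\hat K$ be a symmetric matrix nearest to $\tilde K$ in maximum absolute row sum.

*Step 2: coefficients up to scale.* Using $Z_i$ alone, choose $w_i$ with

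$$|Z_i^\top Z_iw_i/n'-e_1|_\infty\le A_0\lambda,\qquad |Z_iw_i|_2^2\le A_0n',$$

and take $w_i=0$ if there is none. With the correction of Javanmard and Montanari (2014), set

$$\hat b_i=\tilde K_{ii}\big(e_1^\top\hat\gamma_i+w_i^\top Z_i^\top\hat\eta_i/n'\big).$$

*Step 3: the scale.* Regress $X$ on $Y$ by least squares in each remaining part. Two parts supply slope vectors $\hat\mu$ and $\hat\mu'$. The others supply unbiased residual covariance matrices $S_1,\dots,S_{k-1}$. Define

$$z_0=\hat K\hat\mu',\qquad z_j=(I-\hat KS_j)z_{j-1},\qquad \hat\sigma^{-2}=1/\overline{Y^2}+\hat\mu^\top\sum_{j=0}^{k-1}z_j,$$

where $\overline{Y^2}$ is the mean squared response. Truncate $\hat\sigma^{-2}$ to $[1/C_0,C_0]$. This is a preconditioned polynomial estimator in the manner of Kong and Valiant (2018), related to the higher-order corrections of Robins et al. (2008).

**Theorem 1.** *Assume* (C1)–(C3) *and let $\varepsilon>0$. With probability at least $1-\varepsilon$,*

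$$|\hat b-b|_\infty\le C\lambda,\qquad|\hat\sigma^2-\sigma^2|\le Cr.$$

*On this event, $\hat\beta=\hat\sigma^2\hat b$ satisfies $|\hat\beta_i-\beta_i|\le C(\lambda+r|\beta_i|)$ for every $i$.*

For a constant $A$, define an interval for $\sigma_1^2/\sigma_2^2$ and a family of contrasts:

$$\hat I=\{t\in[C_0^{-2},C_0^2]:|t-\hat\sigma_1^2/\hat\sigma_2^2|\le Ar\},\qquad W_i(t)=t\hat b_{i,1}-\hat b_{i,2}.$$

### 2.3. Discussion

The inverse regressions give $\beta$ accurately up to a positive scalar. This suffices for testing $\beta_i=0$, and for comparing two groups known to have equal error variances. In general, however, $H_0$ says that $\sigma_1^2b_1=\sigma_2^2b_2$, and by (2.1) each variance involves a quadratic form in a dense vector. Xia, Cai and Cai (2018) stressed that two samples are technically harder than one. Without forward sparsity, the two problems have different minimax rates.

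To display the phases, write $p=n^{1+x}$ and $a^2=n^{-y}$ with $0<x,y<1$. Then (2.3) gives

$$r^2=n^{-\max\{1-k^*x,\ (k^*-1)y\}},\qquad k^*=\Big\lceil\frac1{x+y}\Big\rceil.$$

Regions where the rate depends only on the dimension alternate with regions where it depends only on the sparsity. They accumulate at $p\approx n$, $s\approx\sqrt n$. For $x=y=1/5$, the first-order bounds are $v_1=n^{-2/5}$ and $v_1+a\asymp n^{-1/10}$, while $r=n^{-1/5}$.

## 3. Global Test

### 3.1. Size and power

Reject $H_0$ when

$$M_n=\min_{t\in\hat I}\max_{1\le i\le p}|W_i(t)|>A\lambda.$$

**Theorem 2.** *Assume* (C1)–(C3), *let $0<\alpha<1$, and let $A$ be a sufficiently large constant. The test has size at most $\alpha$. Its power is at least $1-\alpha$ whenever*

$$\inf_{u>0,\ |u-1|\le Cr}|u\beta_1-\beta_2|_\infty\ge C\lambda.\tag{3.1}$$

*In particular, after enlarging $C$, this power is attained whenever $|\beta_1-\beta_2|_\infty\ge C(\lambda+r|\beta_1|_\infty)$.*

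By (3.1), the only alternatives that cost more than $\lambda$ are those in which one group nearly amplifies all the effects of the other. Interactions of this form are of real interest in genetics; see Zhu et al. (2023).

### 3.2. Optimality

Let $\mathcal G(B)$ consist of the pairs $(\Theta_1,\Theta_2)$ that satisfy (C1), (C2) and $|\beta_d|_\infty\le B$.

**Theorem 3.** *Assume* (C3) *and let $\alpha,\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for $\lambda\le B\le1$.*

(a) *Every test of $H_0$ with level $\alpha$ on $\mathcal G(B)$ has power at most $\alpha+\varepsilon$ at some point of $\mathcal G(B)$ with*

$$|\beta_1-\beta_2|_\infty\ge c(\lambda+Br).$$

(b) *All estimators $\check\sigma_1^2$ and $\check\beta_{1,1}$ satisfy*

$$\sup_{\mathcal G(B)}\mathbb P(|\check\sigma_1^2-\sigma_1^2|\ge cr)\ge\tfrac13,\qquad \sup_{\mathcal G(B)}\mathbb P(|\check\beta_{1,1}-\beta_{1,1}|\ge cBr)\ge\tfrac13 .$$

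(c) *If* (C2) *is replaced by* (C2′), *then* (a) *and* (b) *hold with $r(a)$ replaced by $r\{a/(\log p)^5\}$.*

(d) *On the subset of $\mathcal G(1)$ where $K_1$ and $K_2$ are diagonal, every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some point with $\beta_1-\beta_2=\rho e_1$ and $\rho\ge c\min(1,\sqrt p/n)$.*

**Remark 1.** Under exact sparsity the bounds differ by at most a fixed power of $\log p$. They match up to constants in the interior of the regions where $r=v_{k^*}$. We do not determine the logarithmic factor in the other regions. Nor do we claim that (d) is the exact boundary for one-sparse differences.

**Remark 2.** The proof of Theorem 1 gives the error $v_k+a^k$ for every fixed $k$ and all $p\ge n$. Thus, when $p\asymp n$ and $a\le n^{-c}$, a large fixed $k$ attains the separation $\lambda$ with no sparsity of $\beta_d$. The procedures use $s$ and $C_0$, and their constants are not calibrated for small samples.

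## 4. Multiple Testing

Reject $H_{0,i}$ when $\min_{t\in\hat I}|W_i(t)|>A\lambda$. The next result shows that the worst-case number of interactions of size $\rho$ that escape detection is of order $(r/\rho)^2$.

**Theorem 4.** *Assume* (C3), *take $A$ as in Theorem 2, and let $\varepsilon>0$.*

(a) *Under* (C1) *and* (C2), *with probability at least $1-\alpha$ the procedure rejects no true null and rejects every $H_{0,i}$ with $|\beta_{i,1}-\beta_{i,2}|\ge C(\lambda+r|\beta_{i,1}|)$. Hence its false discovery rate is at most $\alpha$. On the same event, for each $\rho\ge2C\lambda$ it misses at most $C'(r/\rho)^2$ coordinates with difference at least $\rho$.*

(b) *Let $\lambda\le\rho\le cr$, and consider any procedure with false discovery rate at most $\alpha$ on $\mathcal G(1)$. There is a point of $\mathcal G(1)$ with at least $(cr/\rho)^2$ differences of size at least $\rho$, at which it rejects nothing with probability at least $1-\alpha-\varepsilon$.*

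## 5. Proofs

### 5.1. Technical lemmas

The first lemma is a form of the percolation bound cited in Section 1. We include its short proof.

**Lemma 1.** *In a finite graph, give a vertex $o$ the spin $+1$ and give the other vertices independent uniform signs. Let $\theta$ be the spin of a vertex $o'\ne o$. On each edge $e$ observe, independently, $y_e\sim N(w_eS_e,1)$, where $w_e$ is known and $S_e$ is the product of the two endpoint spins. Then*

$$\mathbb E\{\mathbb E(\theta\mid y)^2\}\le\sum_{\mathcal P}\prod_{e\in\mathcal P}w_e^2,$$

*where the sum is over self-avoiding paths from $o$ to $o'$.*

*Proof.* Fix $e$ and condition on all other observations. Write $\pi=\mathbb P(S_e=1)$ and $\mathbb E(\theta\mid S_e)=t_0+t_1S_e$. Observing $y_e$ increases the expected squared posterior mean by $t_1^2\operatorname{Var}\mathbb E(S_e\mid y_e)$. Observing $S_e$ increases it by $t_1^2\operatorname{Var}S_e$. If $f_\pm$ are the two normal densities, the Cauchy–Schwarz inequality gives

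$$\frac{\operatorname{Var}\mathbb E(S_e\mid y_e)}{\operatorname{Var}S_e}=\int\frac{\pi(1-\pi)(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le w_e^2 .$$

So the left side of the lemma cannot decrease if $y_e$ is replaced by an observation that reveals $S_e$ with probability $1\wedge w_e^2$, and otherwise nothing.

Make this replacement on every edge in turn. Unless revealed edges join $o$ to $o'$, flipping the component of $o'$ shows that the posterior mean is zero. A union bound over paths finishes the proof. ∎

For a $q\times k$ matrix $U=(u_1,\dots,u_k)$, a sign $\theta$, and $0<h,\tau\le1$, consider the model

$$X=E+\sqrt h\,Y(u_1+\theta u_k)+\sqrt\tau\sum_{l=1}^{k-1}\xi_l(u_l+u_{l+1}).\tag{5.1}$$

Here $Y$, the $\xi_l$ and the entries of $E$ are independent standard normal variables.

**Lemma 2.** *Fix $k$ and suppose $m/q\to0$. Let $U$ have independent, symmetric, almost surely nonzero entries with fourth moments at most $C/q^2$. Let $P_\theta$ be the marginal law of $m$ copies of $(Y,X)$ that are independent given $U$. Then*

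$$\mathrm{TV}(P_+,P_-)^2\le Ch^2\tau^{2k-2}m^{k+1}/q^k .$$

*Proof.* Take $\theta$ uniform, and now let $Y$ and $\xi_l$ denote vectors in $\mathbb R^m$. The data matrix is noise plus $2k$ rank-one terms:

$$\sqrt h\,Yu_1^\top,\quad\sqrt\tau\,\xi_1u_1^\top,\quad\sqrt\tau\,\xi_1u_2^\top,\quad\dots,\quad\sqrt\tau\,\xi_{k-1}u_k^\top,\quad\theta\sqrt h\,Yu_k^\top .$$

Observe each term separately, with independent Gaussian noise of variance $1/(2k)$. Adding these observations recovers the original experiment. Also reveal $Y$ and the absolute values of all entries of the $u_l$ and $\xi_l$.

The remaining unknowns are independent signs. Arrange them in layers

$$o,\ u_1,\ \xi_1,\ u_2,\ \dots,\ \xi_{k-1},\ u_k,\ o',$$

with consecutive layers completely joined. This is the setting of Lemma 1. An edge from $o$ or $o'$ to an entry $u$ has $w_e^2=2kh|Y|_2^2u^2$. An edge between entries $u$ and $\xi$ has $w_e^2=2k\tau u^2\xi^2$.

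A self-avoiding path visits $j\ge k$ entries of $U$ and $j-1$ entries of the $\xi_l$. There are at most $(2q)^j(2m)^{j-1}$ such paths. Each interior vertex belongs to two edges of the path, so the expected product of the $w_e^2$ is at most

$$(2k)^{2j}h^2\tau^{2j-2}\,\mathbb E|Y|_2^4\,(C/q^2)^j\,3^{j-1}.$$

Now $\mathrm{TV}(P_+,P_-)=\mathbb E|\mathbb E(\theta\mid\text{data})|$ and $\mathbb E|Y|_2^4\le3m^2$. Jensen's inequality and Lemma 1 therefore give

$$\mathrm{TV}(P_+,P_-)^2\le\sum_{j\ge k}C^jh^2\tau^{2j-2}m^{j+1}q^{-j}.$$

The ratio of this geometric series tends to zero. ∎

The next two lemmas are needed only for exact sparsity.

**Lemma 3.** *Let $\ell\ge1$ be an integer and $0<\pi\le1/(\ell+1)$. For $|t|\le\pi/(2\ell^2)$ there are probability measures $\nu_t$ on $[-1,1]$, each with mass at least $1-(\ell+1)\pi$ at zero, such that $\nu_t$ has the same first $\ell$ moments as $\nu_0$ shifted by $t$.*

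*Proof.* Choose $x_0,\dots,x_\ell\in[-1,1]$ to maximize the absolute Vandermonde determinant. Their Lagrange polynomials $\phi_j$ then satisfy $|\phi_j|\le1$ on $[-1,1]$. Put

$$\nu_0=\{1-(\ell+1)\pi\}\delta_0+\pi\sum_j\delta_{x_j},\qquad \nu_t=\nu_0+\sum_j\delta_{x_j}\int\{\phi_j(x+t)-\phi_j(x)\}\,d\nu_0(x).$$

By interpolation, $\int f\,d\nu_t=\int f(x+t)\,d\nu_0(x)$ for every polynomial $f$ of degree at most $\ell$, including $f=1$.

Markov's inequality for such polynomials is $\max|f'|\le\ell^2\max|f|$ on $[-1,1]$. Iterating it in Taylor's formula gives $|\phi_j(x+t)-\phi_j(x)|\le e^{\ell^2|t|}-1\le\pi$ for $|x|\le1$. Each corrected weight is thus nonnegative. ∎

**Lemma 4.** *Let $\Theta$ be symmetric with $\|\Theta-I\|\le1/2$, and let $H=e_ie_j^\top+e_je_i^\top$ with $i\ne j$. Let $P_x$ be the law of $m\le2C_0n$ independent centered Gaussian vectors with precision $\Theta+xH/\sqrt n$. If two distributions for $x$ on $[-2,2]$ share their first $\ell$ moments, the resulting mixtures are within $C4^{-\ell}$ in total variation.*

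*Proof.* The density $f_x$ of $P_x$ extends analytically to complex $z$ with $|z|\le8$. On this disc, $R=\Theta+(\operatorname{Re}z)H/\sqrt n\succeq I/4$. The matrix $R^{-1/2}HR^{-1/2}$ has rank two and norm at most $4$. Hence

$$\int|f_z|=\left|\frac{\det(\Theta+zH/\sqrt n)}{\det R}\right|^{m/2}\le(1+1024/n)^{m/2}\le C.$$

For any event $F$, Cauchy's estimate bounds the $l$th Taylor coefficient of $x\mapsto P_x(F)$ by $C8^{-l}$. Terms with $l\le\ell$ cancel between the mixtures. The others contribute at most $C\sum_{l>\ell}4^{-l}$. ∎

We can now construct the least favourable priors.

**Lemma 5.** *Assume* (C3). *Let $m\le2C_0n$, $p/2\le q\le p$ and $0<\varepsilon<1/2$. There are numbers $\kappa_\pm$ with $|\kappa_+-\kappa_-|\ge cr(a)$, and priors $\Pi_\pm$ on $(q+1)\times(q+1)$ precision matrices, with these properties.*

(i) *Under $\Pi_\theta$, almost surely, $\sigma^{-2}=\kappa_\theta$, $\|\Theta-I\|\le\varepsilon$, $|b|_\infty\le C(\log p/p)^{1/2}$, and* (C2) *holds.*

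(ii) *The two marginal laws of $m$ observations are within $\varepsilon$ in total variation.*

*The same is true with* (C2′) *in place of* (C2) *and $a_0=a/(\log p)^5$ in place of $a$.*

*Proof.* It suffices to obtain (i) with probability $1-o(1)$ and (ii) with bound $\varepsilon/2+o(1)$. We can then condition each prior on (i).

*Step 1: the gap.* Let $k=k^*$. For a small constant $c_1$, take $\tau=c_1a$ and $h=c_1r/a^{k-1}$. By (2.3),

$$h,\tau\le c_1,\qquad h\tau^{k-1}=c_1^kr\le c_1v_k.\tag{5.2}$$

In $\mathbb R^k$, put

$$g_\theta=\sqrt h(e_1+\theta e_k),\qquad L=\sum_{l<k}(e_l+e_{l+1})(e_l+e_{l+1})^\top,\qquad G=(I+\tau L)^{-1}.$$

When $q=k$ and $U=I$, the covariance of $(Y,X)$ in (5.1) is a matrix $\Lambda_\theta$ with

$$\Lambda_\theta^{-1}=\begin{pmatrix}\kappa_\theta&-g_\theta^\top G\\-Gg_\theta&G\end{pmatrix},\qquad\kappa_\theta=1+g_\theta^\top Gg_\theta .$$

The matrix $L$ is tridiagonal, with off-diagonal entries one and $0\preceq L\preceq4I$. The cofactor formula gives

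$$|\kappa_+-\kappa_-|=4h|G_{1k}|=\frac{4h\tau^{k-1}}{\det(I+\tau L)}\ge cr .$$

*Step 2: from covariance to precision.* For general $U$, write $\bar U=\operatorname{diag}(1,U)$. The covariance in (5.1) is $\Gamma_\theta(U)=I+\bar U(\Lambda_\theta-I)\bar U^\top$. Define

$$\Theta_\theta(U)=I+\bar U(\Lambda_\theta^{-1}-I)\bar U^\top .$$

Its top-left entry is $\kappa_\theta$. Its other blocks are given by $b=UGg_\theta$ and $K=I+D$, where $D=U(G-I)U^\top$. If $\|U\|\le2$, then $\|\Theta_\theta(U)-I\|\le C\sqrt{c_1}$. Multiplying out,

$$\Gamma_\theta(U)\Theta_\theta(U)-I=\bar U(\Lambda_\theta-I)(\bar U^\top\bar U-I)(\Lambda_\theta^{-1}-I)\bar U^\top .$$

The right side has rank at most $k$. Suppose that

$$\|U^\top U-I\|=O_{\mathbb P}(p^{-1/2}).\tag{5.3}$$

Given $U$, the Kullback–Leibler divergence between $m$ observations with covariance $\Gamma_\theta(U)$ and $m$ with precision $\Theta_\theta(U)$ is then $O_{\mathbb P}(m/p)=o_{\mathbb P}(1)$. If $U$ also satisfies the conditions of Lemma 2, that lemma and (5.2) show that the mixtures generated by $\Theta_\pm(U)$ satisfy

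$$\mathrm{TV}\le Cc_1+o(1).\tag{5.4}$$

*Step 3: capped sparsity.* Give $U$ independent entries uniform on $\{\pm q^{-1/2}\}$, and use the prior $\Theta_\theta(U)$. Then (5.3) and (5.4) hold. Also $|D_{ij}|\le4k\tau/q$, so

$$\sum_{j\ne i}|K_{ij}|/K_{ii}\le8k\tau\le s\lambda$$

for small $c_1$. This proves the first assertion.

*Step 4: adding sparse noise.* Use $a_0$ in place of $a$ in Step 1. If $k=1$, then $D=0$ and Step 3 already gives (C2′). Otherwise $v_1<a_0\le\min(1,s/\sqrt n)$, so $p<n^2$ and $s\ge n^{c_0/2}$.

Apply Lemma 3 with $\ell=\lceil3\log p\rceil$ and $(\ell+1)\pi=s/(6p)$. Let $N$ be a symmetric $q\times q$ matrix with zero diagonal and independent $\sqrt nN_{ij}\sim\nu_0$ for $i<j$. By the binomial tail bound, outside an event of probability $p2^{-s}$ every row has at most $s$ nonzero entries. In that case $\|N\|\le s/\sqrt n=o(1)$.

Let $f$ equal $1/(1+x)$ on $[-1/2,1/2]$, extended continuously by constants. Put $T=\mathbb E\operatorname{tr}f(N)\in[2q/3,2q]$. The $\ell_1$ distance between ordered spectra is at most the nuclear norm of the difference. So changing $N_{ij}$ by $t$ changes $\operatorname{tr}f(N)$ by at most $8|t|$. The Efron–Stein inequality gives $\operatorname{Var}\{\operatorname{tr}f(N)\}\le Cps/n$, and hence

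$$\operatorname{tr}\{(I+N)^{-1}\}/T=1+O_{\mathbb P}(p^{-1/2}).\tag{5.5}$$

Let $U$ have independent $N(0,1/T)$ entries, independent of $N$. Consider the intermediate prior

$$\Theta=\Theta_\theta(U)+\operatorname{diag}(0,N).\tag{5.6}$$

Here and below, a matrix that is not positive definite is assigned a fixed, arbitrary data distribution.

Reveal $N$, whose law does not depend on $\theta$, and multiply the covariates by $(I+N)^{1/2}$. The precision becomes $\Theta_\theta(V)$, where $V=(I+N)^{-1/2}U$. In an eigenbasis of $N$, the entries of $V$ are conditionally independent centered normal variables with variances at most $C/q$. Given $N$, the entries of $V^\top V$ have variances $O(1/p)$, and its mean is $I$ times the ratio in (5.5). Thus $V$ satisfies (5.3), and (5.4) holds for the priors (5.6).

*Step 5: removing the dense part.* Fix $\theta$ and condition on $U$. With probability $1-o(1)$, $\|U\|\le2$ and $\max U_{il}^2\le C\log p/p$. Then

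$$\sqrt n\,|D_{ij}|\le C\sqrt n\,\tau\frac{\log p}{p}\le\frac{Cs}{p(\log p)^{7/2}}\le\frac{\pi}{2\ell^2}.$$

Under (5.6), the variables $\sqrt nK_{ij}$, $i<j$, are independent, with law $\nu_0$ shifted by $t_{ij}=\sqrt nD_{ij}$. Replace these laws by $\nu_{t_{ij}}$, one at a time.

At every stage, each entry equals $0$ or $D_{ij}$ except with probability at most $s/(6p)$, and is bounded by $2/\sqrt n$. Condition on all entries but the one being replaced. Outside an event of probability $p2^{-s}$, the matrix with that entry set to zero satisfies

$$\|\Theta-I\|\le C\sqrt{c_1}+2s/\sqrt n+q\max_{i,j}|D_{ij}|\le1/2 .$$

By Lemmas 3 and 4, each replacement changes the data law by at most $C4^{-\ell}+p2^{-s}$. There are fewer than $p^2$ replacements, so the total change is $o(1)$.

The final prior satisfies (C2′) and $\|\Theta-I\|\le C\sqrt{c_1}+o(1)$ with probability $1-o(1)$. The first row of $\Theta$ has not been altered. Taking $c_1$ small completes the proof. ∎

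### 5.2. Proof of Theorem 1

The noise $\eta_i$ is independent of $Z_i$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, for all $i$,

$$|Z_i^\top\eta_i|_\infty/n'\le A_0\lambda/2,\qquad\big||\eta_i|_2^2/n'-1/K_{ii}\big|\le C\lambda .$$

They also show that the first column of $\operatorname{Cov}(Y,X_{-i})^{-1}$ is feasible in Step 2 of Section 2.2.

Theorem 1 of Raskutti, Wainwright and Yu (2010) applies to a Gaussian design satisfying (C1). Applied once to the full data matrix, it gives, with probability $1-o(1)$,

$$|Z_iu|_2/\sqrt{n'}\ge c|u|_2-C\lambda|u|_1\quad\text{for all }u\text{ and }i.\tag{5.7}$$

Let $J$ contain the first coordinate of $\gamma_i$ and those exceeding $\lambda$ in absolute value. By (C2), $|J|\le2s$ and $|\gamma_{i,J^c}|_1\le s\lambda$. For $u=\hat\gamma_i-\gamma_i$, comparing Lasso objective values gives

$$|Z_iu|_2^2/n'+A_0\lambda|u|_1\le4A_0\lambda\big(\sqrt{2s}\,|u|_2+s\lambda\big).$$

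Use (5.7) and $\sqrt s\lambda\to0$ to obtain $|Z_iu|_2^2/n'+\lambda|u|_1\le Cs\lambda^2$. Since $s\lambda\le1$, it follows that $|u|_1\le Ca$ and $|\tilde K_{ii}-K_{ii}|\le C\lambda$.

Also $|\gamma_i|_1\le C\sqrt s$, so every row of $\tilde K-K$ has $\ell_1$ norm at most $Ca$. The same holds for the symmetric matrix $\hat K-K$. Hence $\|\hat K-K\|\le Ca$.

The corrected first coordinate of $\hat\gamma_i$ has error

$$(e_1-Z_i^\top Z_iw_i/n')^\top u+w_i^\top Z_i^\top\eta_i/n'.$$

The first term is at most $C\lambda a$ in absolute value. Given $Z_i$, the second is centered normal with variance at most $C/n$. Thus $|\hat b-b|_\infty\le C\lambda$ with probability $1-o(1)$.

Now condition on the first part of the sample. Put $R=I-\hat KK^{-1}$, so that $\|R\|\le Ca$ and $\hat K=(I-R)K$. By independence, $\mathbb Ez_j=R^j\hat K\mu$, and

$$\mathbb E\,\hat\mu^\top\sum_{j<k}z_j=\mu^\top(I-R^k)K\mu=\mu^\top K\mu+O(a^k).$$

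The slope vectors have covariance at most $CI/n$. For fixed $z$, the Wishart covariance formula gives

$$\operatorname{Cov}(S_jz)=\frac{(z^\top K^{-1}z)K^{-1}+K^{-1}zz^\top K^{-1}}{n'-1}\preceq\frac{C|z|_2^2}{n}I .$$

Consequently

$$\|\operatorname{Cov}z_j\|\le C\|\operatorname{Cov}z_{j-1}\|+C\,\mathbb E|z_{j-1}|_2^2/n,\qquad\mathbb E|z_j|_2^2\le C+p\|\operatorname{Cov}z_j\|.$$

By induction, $\|\operatorname{Cov}z_j\|\le C(p/n)^j/n$ and $\mathbb E|z_j|_2^2\le C(p/n)^{j+1}$. Therefore

$$\operatorname{Var}(\hat\mu^\top z_j)\le C\|\operatorname{Cov}z_j\|+C\,\mathbb E|z_j|_2^2/n\le Cv_{j+1}^2 .$$

The error of $\overline{Y^2}$ is $O_{\mathbb P}(n^{-1/2})$. Chebyshev's inequality and (2.1) now give the bound $C(v_k+a^k)$ for $\hat\sigma^2$. Truncation also bounds its error by a constant, so the error is at most $Cr$. The bound for $\hat\beta_i$ follows by multiplication. ∎

### 5.3. Proof of Theorem 2

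Work on the event, of probability at least $1-\alpha$, where Theorem 1 holds in both groups. For large $A$, the ratio $t_0=\sigma_1^2/\sigma_2^2$ lies in $\hat I$. For $t\in\hat I$, put $u=t/t_0>0$. Then

$$|u-1|\le2AC_0^2r,\qquad\max_i\big|W_i(t)-(u\beta_{i,1}-\beta_{i,2})/\sigma_2^2\big|\le A\lambda.\tag{5.8}$$

Under $H_0$, taking $t=t_0$ gives $M_n\le A\lambda$. Under (3.1) with $C>2AC_0^2$, (5.8) gives $M_n>A\lambda$. The last assertion follows from the triangle inequality. ∎

### 5.4. Proof of Theorem 3

We may assume that $\varepsilon$ is small. Fix a small constant $\omega_1>0$ and put $\omega_2=\omega_1(1+\omega_1)$.

*The term $Br$.* Let $J=\lceil B^{-2}\rceil\le n$ and $w=J^{-1/2}(1,\dots,1)^\top\in\mathbb R^J$. Apply Lemma 5 with $q=p-J$ and $m=n_1+n_2$. Draw one precision matrix from $\Pi_\theta$, and then $m$ observations $(Y,Z)$ from it. Assign $n_d$ of them to group $d$ and set

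$$X=\frac1{\kappa_++\omega_d^2}\Big(\frac{\omega_d}{\omega_1}(\omega_dYw+E'),\ Z\Big),$$

with independent $E'\sim N(0,I_J)$. This transformation does not depend on $\theta$. The two mixtures therefore remain within $\varepsilon$ in total variation.

Before the two blocks are rescaled, the precision matrix has top-left entry $\kappa_\theta+\omega_d^2$, off-diagonal block $-(\omega_dw,b)$, and covariate block $\operatorname{diag}(I,K)$. Rescaling preserves the ratios $K_{ij}/K_{ii}$, and hence (C2) or (C2′). The final precision matrix is within $C(\varepsilon+\omega_1)$ of the identity, so (C1) holds. Moreover,

$$\sigma_d^{-2}=\kappa_\theta+\omega_d^2,\qquad\beta_d=\frac{\kappa_++\omega_d^2}{\kappa_\theta+\omega_d^2}\,(\omega_1w,\ b).\tag{5.9}$$

Since $|b|_\infty=o(\lambda)$, both priors are supported on $\mathcal G(B)$.

For $\theta=+1$, (5.9) gives $\beta_1=\beta_2$. For $\theta=-1$,

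$$\beta_1-\beta_2=\frac{(\kappa_+-\kappa_-)(\omega_2^2-\omega_1^2)}{(\kappa_-+\omega_1^2)(\kappa_-+\omega_2^2)}\,(\omega_1w,\ b).\tag{5.10}$$

Each of its first $J$ entries has absolute value at least $cBr$. A level-$\alpha$ test has average power at most $\alpha+\varepsilon$ under this prior.

By (5.9), $\sigma_1^2$ and $\beta_{1,1}$ are constant under each prior. Their two values differ by at least $cr$ and $cBr$, respectively. Any estimator errs by at least half the gap with probability at least $(1-\varepsilon)/2$ under one of the priors. This proves (b).

*The term $\lambda$.* Under the null, let $(Y,X)$ be standard normal in both groups. Under the alternative, take $X=tYe_j+E$ in group 1, where $t=c\lambda$ and $j$ is drawn once, uniformly from $\{1,\dots,p\}$. Then $K_1=I$ and $\beta_1=te_j/(1+t^2)$.

Given the response vector $\mathbf Y_1$ of group 1, the chi-squared divergence is $\{\exp(t^2|\mathbf Y_1|_2^2)-1\}/p$. This tends to zero in probability for small $c$. Taking the larger of the two separations proves (a). The exactly sparse version of Lemma 5 gives (c).

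*Part* (d). Draw one vector $u$ uniformly from $\{\pm(p-1)^{-1/2}\}^{p-1}$. With $Y$ and $E$ standard normal, let the covariates in group $d$ be

$$X=\Big(\frac{\omega_d(\omega_dY+E_1)}{\omega_1(1+\omega_d^2)},\ t_dYu+E_{-1}\Big).$$

For small $t\ge0$, choose $t_d=t(1+\omega_d^2)+O(t^3)$ to solve $t_d=t(1+\omega_d^2+t_d^2)$. Then $K_d$ is diagonal and $\beta_d=(\omega_1(1-tt_d),\ tu)$.

The choice $t=0$ is a null. For small $t>0$,

$$\beta_1-\beta_2=\{\omega_1(\omega_2^2-\omega_1^2)t^2+O(t^4)\}e_1 .$$

Given the response vectors $\mathbf Y_d$, put $Q=\sum_dt_d^2|\mathbf Y_d|_2^2$, and let $u'$ be an independent copy of $u$. The conditional chi-squared divergence from the null is

$$\mathbb E\exp(Qu^\top u')-1\le\exp[Q^2/\{2(p-1)\}]-1 .$$

With probability $1-o(1)$, $Q\le Cnt^2$. The choice $t^2=c\min(1,\sqrt p/n)$ with small $c$ makes the total variation distance at most $\varepsilon$. ∎

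### 5.5. Proof of Theorem 4

The first assertion of (a) follows by applying (5.8) to each coordinate. A missed coordinate with difference at least $\rho\ge2C\lambda$ must satisfy $|\beta_{i,1}|\ge\rho/(2Cr)$. Condition (C1) gives $|\beta_1|_2\le C_0^2$, which bounds the number of such coordinates.

For (b), the false discovery rate under $H_0$ equals the probability of any rejection. The procedure thus defines a level-$\alpha$ global test. Let $c\le1$ be the constant following (5.10), and use that construction with $B=\rho/(cr)\in[\lambda,1]$. It has $J\ge(cr/\rho)^2$ differences of size at least $\rho$, and the average probability of any rejection is at most $\alpha+\varepsilon$. ∎
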